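\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Learning to Control Jump-Diffusions from a Single History,\\ with Applications to Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) for jump-diffusions when the only data are one market history of length $\tau$ on which actions can be replayed. We construct a model-free actor--critic algorithm and prove an oracle inequality in which the price of learning is a time integral of one-time relative entropies, divided by $\tau$. It follows that the mean--variance hedge of an arbitrary path-dependent claim on $n$ assets with unknown L\'evy returns can be learned with out-of-sample excess risk $n\tau^{-1+o(1)}$, under moment conditions alone. The order $n/\tau$ is unavoidable even in the Black--Scholes model. For general Lipschitz jump-diffusions with $d$ state and $n$ action variables, the regret is at most of order $\sqrt{(d+n)/\tau}$ up to logarithms, and the statistical error falls to $(d+n)/\tau$ under a quadratic gap condition on the q-function. Pure diffusions already force both powers of $\tau$. The constants do not depend on the time step, the jump activity or the number of noise sources. By contrast, the policy that is optimal for the bootstrapped history can have constant regret however long the history is. The results are statistical: the algorithm is explicit but not computationally efficient.
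\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL), as developed by \citet{wzz} and \citet{jz}, seeks good policies without first estimating a model. \citet{glz} extend this theory to jump-diffusions and find that the learning algorithms need not be told whether the state jumps. They then learn mean--variance portfolios and option hedges. Their policies are trained on episodes resampled from twenty years of index returns, and the mean of the learned stochastic policy is executed. They leave convergence, regret and the choice of temperature open.

Those experiments raise a basic question. Resampling produces as many episodes as one likes, but they all come from one history, of length $\tau$ say. How close to optimal can any policy learned from that history be out of sample, and do unknown jumps make the answer worse? In a Black--Scholes market the main obstacle is the unknown drift, which costs order $1/\tau$ in hedging risk. With jumps, a whole L\'evy measure is unknown, and the optimal hedge of a path-dependent claim belongs to no known small family. High frequency adds a further difficulty. If each decision date is given its own data, the noise in each decision grows as the time step shrinks. If all dates share the data, the learned policy depends on the increments used to assess it.

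This paper determines the optimal rates and finds that unknown jumps do not change their exponents. It makes three contributions.

The first is an actor--critic algorithm with an oracle inequality (Theorem~\ref{thm:oracle}) that involves no regularity assumption and no unspecified constant. The actor is a Gibbs policy of averaged temporal differences. The critic contains a correction by the ratio of two successive state distributions, each conditioned on the market path. This correction creates a conservation law. As a result, the cost of competing with a strategy is the time integral of its one-time relative entropies. This can stay bounded as the time step vanishes, whereas relative entropy on path space typically diverges.

The second is a set of out-of-sample guarantees with constants independent of the time step. Any measurable claim with enough moments can be hedged with excess risk $n\tau^{-1+o(1)}$, and with excess risk $O(n\log^3\tau/\tau)$ under exponential moments and a position limit (Theorem~\ref{thm:hedge}). The strategy that achieves this is the mean of the learned stochastic policy. For nonlinear jump-diffusions with control in all coefficients, Theorem~\ref{thm:general} gives the rate $\sqrt{(d+n)\log\tau/\tau}$ without ellipticity or smoothness of the value function. It gives $(d+n)\log^2\tau/\tau$ under a quadratic gap condition.

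The third concerns the effects of jumps. Each of these powers of $\tau$ is already unavoidable for pure diffusions (Theorem~\ref{thm:lower}). Jumps can nevertheless defeat the usual way of using a history: the exact optimizer of the bootstrapped problem can have constant regret for every $\tau$ (Theorem~\ref{thm:boot}).

Three groups of earlier papers are closest to ours. (1) In continuous time, regret bounds are known for linear--convex models with jumps \citep{ghz}, for mean--variance portfolio selection in the Black--Scholes model \citep{hjz}, and for q-learning with drift control \citep{tz}. \citet{bhx} give conditions for logarithmic regret, uniformly in the frequency, for Euler discretizations of diffusions. The nonparametric bound of \citet{jxy} has an exponent that worsens with the dimension. These papers do not assume replay, so our information structure is stronger than theirs. In return we treat arbitrary jumps and claims. (2) Replay is the standard information structure for discrete-time control with observed exogenous inputs. \citet{wan} obtain square-root regret governed by the effective dimension of a finite input alphabet; see also \citet{pla}. \citet{wmsbz} estimate discounted robust values at a parametric rate, and \citet{wbg} obtain fast policy regret under regularity conditions on the Q-function. We know of no earlier fast rate for arbitrary path-dependent claims under a nonparametric noise law that survives the continuous-time limit. (3) \citet{rs} show that training on a fixed set of whole paths lets a policy anticipate the future. The failure in Theorem~\ref{thm:boot} is different, since independent resampling rules out anticipation.

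Several ingredients are borrowed. Exponential weights, averaging under an exp-concave loss and progressive mixtures are due to \citet{vovk}, \citet{cover} and \citet{catoni}, among others. Running exponential weights at each state is the method of \citet{ekm}, and \citet{zn} use the entropy of state--action marginals. Spreading a bounded amount of information over many exchangeable variables is the idea of correlation rounding \citep{rt}. Our shadow state adapts the shaking of coefficients of \citet{krylov}, and Corollary~\ref{cor:rates}(ii) uses the Bernstein condition of \citet{bm}.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:ac} presents the algorithm and its oracle inequality. Section~\ref{sec:general} treats general jump-diffusions, Section~\ref{sec:hedge} treats hedging, and Section~\ref{sec:jumps} examines the effects of jumps. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

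\section{Problem Formulation and Preliminaries}\label{sec:form}

We write $|\cdot|$ for the Euclidean or Frobenius norm. Floors act coordinatewise, and $\lfloor x\rfloor_\iota:=\iota\lfloor x/\iota\rfloor$. Fix a horizon $T$ and a constant $L\ge1$. The letter $C$ denotes constants that depend only on $L$ and $T$, and on the moment order $p$ in Section~\ref{sec:hedge}.

\subsection{Controlled jump-diffusions}

Let $W$ be a Brownian motion of any dimension. Let $N$ be an independent Poisson random measure on a standard Borel mark space, with $\sigma$-finite intensity $\nu(dz)dt$ and compensated version $\widetilde N$. The state $X^a\in\R^d$ starts from $x_0$ and follows
\begin{equation}\label{eq:sde}
dX^a_t=b(t,X^a_{t-},a_t)\,dt+\sigma(t,X^a_{t-},a_t)\,dW_t+\int\gamma(t,X^a_{t-},a_t,z)\,\widetilde N(dt,dz).
\end{equation}
Actions lie in a nonempty Borel set $\cA\subset[-1,1]^n$.

Decisions are made at the times $t_k=k\Delta$, where $\Delta=T/K$. Let $\xi_k$ be the path of increments of $(W,N)$ on $(t_{k-1},t_k]$, shifted to start at time zero. These \emph{noise segments} are i.i.d. We call $U_k:=(\xi_1,\dots,\xi_k)$ the market path; $U_0$ is empty. A \emph{grid control} holds an action $a_k$ on $(t_k,t_{k+1}]$, where $a_k$ is a measurable function of $U_k$ and of an auxiliary random element independent of $U_K$. Its reward and the optimal value are
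\[
R^a:=\int_0^T r(t,X^a_t,a_t)\,dt+h(X^a_T,U_K),\qquad V^\Delta:=\sup_a\E R^a .
\]
Discounting can be absorbed into $r$ and $h$. The dependence of $h$ on the market path need only be measurable.

\begin{assumption}\label{as:lip}
The data are measurable and $|x_0|\le L$. Put $f=(b,\sigma,\gamma,r)$ and $\|f\|=|b|+|\sigma|+\|\gamma\|_{L^2(\nu)}+|r|$. For all arguments,
\begin{gather*}
\|f(t,x,a)-f(t,x',a')\|\le L(|x-x'|+|a-a'|),\qquad \|f(t,x,a)\|\le L(1+|x|),\\
|h(x,u)-h(x',u)|\le L|x-x'|,\qquad \E\,h(0,U_K)^2\le L .
\end{gather*}
\end{assumption}

Under this assumption \eqref{eq:sde} has a unique strong solution. The It\^o isometry and Gronwall's inequality give $\sup_t\E|X^a_t|^2+\E(R^a)^2\le C$ for every control.

\subsection{Learning from a single history}

A \emph{history} consists of $M$ independent noise segments $\zeta_1,\dots,\zeta_M$, independent of $U_K$. Its length is $\tau=M\Delta$. \emph{Replaying} a segment $\xi$ from $(k,x,a)$ returns the increment $D_k(x,a,\xi)$ of \eqref{eq:sde} over $(t_k,t_{k+1}]$, and the reward accrued, when the state starts from $x$, the action is $a$ and the noise is $\xi$.

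\begin{definition}
A \emph{learner} knows $x_0$, $\cA$ and the grid. At time $t_k$ it may replay any of the segments $\zeta_1,\dots,\zeta_M,\xi_1,\dots,\xi_k$, and evaluate $h(x,u)$ at any $x$ and any path $u$ assembled from them. It chooses $a_k$ from the results and from independent randomization. If $\widehat R$ is its reward, its \emph{regret} is $V^\Delta-\E\widehat R$, where the expectation also averages over the history.
\end{definition}

The learner is not given $b$, $\sigma$, $\gamma$ or $\nu$. For a small investor, a replay is the product of a position and an observed return. Replay is also the operation needed to generate the bootstrapped episodes of \citet{glz}.

\section{Actor--Critic Theory}\label{sec:ac}

In this section the segments are i.i.d.\ with an arbitrary law on an arbitrary measurable space. Consider a system
\begin{equation}\label{eq:sys}
y_{k+1}=F_k(y_k,c_k,\xi_{k+1}),\qquad 0\le k<K,
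\end{equation}
with states in a countable set $\cY$ and actions in a finite set $\cC$. The initial law $\rho_0$ has finite support. We are also given a terminal weight $w(y,u)>0$ and reference weights $m(y)>0$ with $\sum_y m(y)\le1$. All maps are measurable. For a path $u$ of length $k$, let $\cY_k(u)$ be the finite set of states reachable along $u$. We write $u\xi$ for $u$ followed by $\xi$.

\subsection{The algorithm}

A stochastic policy $\pi_k(c|y,u)$ may depend on the market path. Its \emph{flow} is the law of the state given that path. The flow starts from $\rho_0$ and satisfies
\begin{equation}\label{eq:flow}
\rho_{k+1}(y'|u\xi)=\sum_{y,c}\rho_k(y|u)\,\pi_k(c|y,u)\,\mathbf 1\{F_k(y,c,\xi)=y'\}.
\end{equation}
Computing it requires no knowledge of the noise law. If $\pi$ is strictly positive, then $\rho_k(\cdot|u)$ has support $\cY_k(u)$. All quantities below are defined on these supports.

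\begin{algorithm}[ht]
\caption{Flow-Corrected Actor--Critic}\label{alg}
\textbf{Initialization.} Let $\pi^0$ be uniform on $\cC$ and let $\rho^0$ be its flow. Set $v^0_k(y,u)=m(y)/\rho^0_k(y|u)$ for $k<K$. Set $v^j_K=w$ for every $j$.

\smallskip
\textbf{Learning.} For $j=1,\dots,M$, define for all $k<K$ and all $(y,c,u)$
\begin{gather*}
Q^j_k(y,c,u)=v^{j-1}_{k+1}\big(F_k(y,c,\zeta_j),u\zeta_j\big),\qquad
Z^j_k(y,u)=\sum_c\pi^{j-1}_k(c|y,u)\,Q^j_k(y,c,u),\\
\pi^j_k(c|y,u)=\pi^{j-1}_k(c|y,u)\,Q^j_k(y,c,u)\big/Z^j_k(y,u).
\end{gather*}
Let $\rho^j$ be the flow of $\pi^j$, and set
\begin{equation}\label{eq:critic}
v^j_k(y,u)=Z^j_k(y,u)\,\frac{\rho^{j-1}_k(y|u)}{\rho^j_k(y|u)}.
\end{equation}

\textbf{Execution.} Draw $J$ uniformly from $\{0,\dots,M-1\}$ and follow $\pi^J$.
\end{algorithm}

To evaluate $\pi^j$ along the live path, one needs only the paths obtained by appending historical segments to its prefixes. The computation is therefore finite, although in general exponential in $K$.

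\subsection{Oracle inequality}

We measure the out-of-sample performance of $\pi^j$ by
\[
\Lambda_j:=\E\log\sum_y\rho^j_K(y|U_K)\,w(y,U_K).
\]
A \emph{competitor} is a solution $(y_k,c_k)$ of \eqref{eq:sys} with $y_0\sim\rho_0$, in which $c_k$ is a function of $U_k$ and of an auxiliary random element. That element includes $y_0$ and is independent of $(U_K,\zeta_1,\dots,\zeta_M)$. The competitor may use the true noise law. Let $p_k(y,c|U_k)$ be the conditional law of $(y_k,c_k)$ given $U_k$, and put
\[
H_k:=\E\log\frac{p_k(y_k,c_k|U_k)}{m(y_k)/|\cC|}.
\]

\begin{theorem}\label{thm:oracle}
Suppose that $\max_{y\in\cY_k(U_k)}|\log m(y)|$ for $k<K$, and $\max_{y\in\cY_K(U_K)}|\log w(y,U_K)|$, are integrable. Then for every $M\ge1$ and every competitor,
\begin{equation}\label{eq:oracle}
\frac1M\sum_{j=0}^{M-1}\Lambda_j\ \ge\ \E\log w(y_K,U_K)-\frac1\tau\sum_{k=0}^{K-1}H_k\,\Delta .
\end{equation}
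\end{theorem}

A competitor pays nothing for the complexity of its dependence on the market path. It pays only for the information needed to describe its current state and action.

\begin{remark}
Let $w=e^{\eta R}$ for a reward $R$, and regard $\eta^{-1}\log v^j$ as a value function. Then $\pi^j\propto\exp(\hat q^j/\theta_j)$, where $\theta_j=1/(\eta j\Delta)$ and
\[
\hat q^j_k(y,c,u)=\frac1{j\Delta}\sum_{i=1}^j\frac1\eta\Big(\log v^{i-1}_{k+1}\big(F_k(y,c,\zeta_i),u\zeta_i\big)-\log v^{i-1}_k(y,u)\Big).
\]
This is an average temporal difference per unit time, as in the q-learning of \citet{jz}. Moreover, if the competitor is a stochastic policy, the chain rule shows that $-H_k$ contains the expected entropy of its action distribution. After division by $\eta$, the right side of \eqref{eq:oracle} is thus the entropy-regularized objective of \citet{wzz} at temperature $1/(\eta\tau)$, plus a term involving only the law of the state. Entropy regularization therefore has a statistical role even when actions do not affect what is observed.
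\end{remark}

\section{Regret for General Jump-Diffusions}\label{sec:general}

\subsection{The shadow state}

Let $\tau\ge d+n$. Append the accumulated running reward to the state and add it to $h$. This raises $d$ by one and $L$ by a bounded factor, so we may construct the learner assuming $r=0$. Set
\[
\eps=1/\tau,\qquad \iota=\eps/K,\qquad \cY=\iota\mathbb Z^d,\qquad \cC=\{0,1\}^d\times\cA_\eps .
\]
Here $\cA_\eps$ contains one point of $\cA$ from each cube $\eps(l+[0,1)^n)$, $l\in\mathbb Z^n$, that meets $\cA$. Let $\Gamma$ be uniform on $\iota\{0,\dots,K-1\}^d$. For actions $c_k=(e_k,a_k)$, the \emph{shadow state} is defined by
\begin{equation}\label{eq:shadow}
Y_0=\lfloor x_0\rfloor_\iota+\Gamma,\qquad P_k=\eps\big(\lfloor Y_k/\eps\rfloor-e_k\big),\qquad Y_{k+1}=Y_k+\lfloor D_k(P_k,a_k,\xi_{k+1})\rfloor_\iota .
\end{equation}
This is a system of the form \eqref{eq:sys}. The extra action $e_k$ lets a competitor carry the random shift $\Gamma$ unchanged through nonlinear dynamics, which keeps $H_k$ independent of $K$.

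\begin{lemma}\label{lem:shadow}
Let Assumption~\ref{as:lip} hold. Let $(e_k,a_k)$ and $a'_k$ be functions of $U_k$ and of an auxiliary element that includes $\Gamma$ and is independent of $U_K$. If $|a_k-a'_k|\le\sqrt n\,\eps$ for all $k$, then $\max_k\E|Y_k-X^{a'}_{t_k}|^2\le C(d+n)\eps^2$.
\end{lemma}

Fix $\eta\in(0,1]$ and let $\chi$ be the projection of $\R$ onto $[-1/(2\eta),1/(2\eta)]$. Our learner runs Algorithm~\ref{alg} on \eqref{eq:shadow} with
\begin{equation}\label{eq:wm}
w(y,u)=\exp\big(\eta\chi(h(y,u))\big),\qquad m(y)=K^{-d}\prod_{i=1}^d\frac1{3(1+|\lfloor y_i/\eps\rfloor|)^2},
\end{equation}
and applies the component $a_k$ of each action to the real system. We have $\sum_ym(y)\le1$, because each cube of side $\eps$ contains $K^d$ lattice points and $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$.

\subsection{Regret bounds}

Define
\[
\kappa:=\frac{(d+n)\log\tau}{\tau},\qquad \Psi(B):=\sup_a\E(|R^a|-B)^+,
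\]
where the supremum is over grid controls.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:lip}, for every time step and every $\eta\in(0,1]$, the learner above satisfies
\begin{equation}\label{eq:general}
V^\Delta-\E\widehat R\ \le\ \frac{C\kappa}{\eta}+2\eta\,\E\Var(\widehat R\,|\,U_K)+2\Psi\Big(\frac1{2\eta}\Big).
\end{equation}
\end{theorem}

Only the variance that the live market path leaves unexplained enters \eqref{eq:general}. It is small when all nearly optimal controls earn nearly the same reward path by path. The next condition ensures this.

\begin{assumption}\label{as:gap}
The function $h$ depends only on $x$, and $\E e^{|R^a|/L}\le L$ for all grid controls. There is a function $V\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$, with $\partial_xV$ bounded and $V(T,\cdot)=h$, whose q-function
\[
q(t,x,a):=r+\partial_tV+b\cdot\partial_xV+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2V)+\int\big(V(t,x+\gamma)-V(t,x)-\gamma\cdot\partial_xV\big)\nu(dz)
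\]
satisfies $q(t,x,a^*(t,x))=0$ and $q(t,x,a)\le-|a-a^*(t,x)|^2/L$. Here $a^*$ is a Borel $\cA$-valued map that is $L$-Lipschitz in $x$.
\end{assumption}

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(i)] With $\eta=\min(1,\sqrt\kappa)$,
\[
V^\Delta-\E\widehat R\le C\sqrt{\frac{(d+n)\log\tau}{\tau}} .
\]
\item[(ii)] If Assumption~\ref{as:gap} also holds, then for some $\eta$ depending only on $(L,T,\tau)$,
\[
V(0,x_0)-\E\widehat R\le2\big(V(0,x_0)-V^\Delta\big)+C\,\frac{(d+n)\log^2\tau}{\tau}.
\]
\end{enumerate}
\end{corollary}

In (ii), $V(0,x_0)$ is the continuous-time optimum. Every grid control loses at least $V(0,x_0)-V^\Delta$ against it, even when the model is known.

\section{Application: Mean--Variance Hedging of Options}\label{sec:hedge}

Now let $\xi_k\in\R^n$ be the i.i.d.\ discounted excess returns of $n$ assets. With dollar positions $a_k\in\R^n$, the wealth and the hedging risk are
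\[
X^a_{k+1}=X^a_k+a_k\cdot\xi_{k+1},\quad X^a_0=x_0,\qquad \cL(a):=\E\big(X^a_K-G\big)^2 .
\]
The claim $G=G(U_K)$ is any known measurable function of the returns. Barrier, lookback and digital options are included. A constant $G$ gives mean--variance portfolio selection with a fixed Lagrange multiplier. Positions are always taken to be square integrable.

\begin{assumption}\label{as:mom}
For some $p>2$ and all unit vectors $e\in\R^n$,
\[
|x_0|\le L,\qquad \E|G|^p\le L,\qquad |\E\,e\cdot\xi_1|\le L\Delta,\qquad \E|e\cdot\xi_1|^2+\E|e\cdot\xi_1|^p\le L\Delta .
\]
\end{assumption}

The conditions on returns hold, with $L$ independent of $\Delta$, for the increments of any L\'evy process with a finite $p$-th moment. In particular they hold for every $p$ in the Black--Scholes and Merton models used by \citet{glz}.

Choose $B\ge A\ge1$, and keep $\eps$, $\iota$, $\Gamma$ and $m$ from Section~\ref{sec:general} with $d=1$. Let $\cC$ be an $\eps$-net of the ball $\{|a|\le A\}$, consisting of at most $(1+2A\tau)^n$ of its points. Run the learning step of Algorithm~\ref{alg} with
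\begin{equation}\label{eq:hedgesys}
\begin{gathered}
Y_0=\lfloor x_0\rfloor_\iota+\Gamma,\qquad Y_{k+1}=Y_k+\lfloor a_k\cdot\xi_{k+1}\rfloor_\iota,\\
w(y,u)=\exp\Big(-\frac{\min\{(y-G(u))^2,B^2\}}{2B^2}\Big).
\end{gathered}
\end{equation}
Then execute the \emph{mean} position
\[
\bar a_k:=\frac1M\sum_{j=0}^{M-1}\sum_{y,a}\rho^j_k(y|U_k)\,\pi^j_k(a|y,U_k)\,a .
\]
The risk $\cL(\bar a)$ includes the average over the history.

\begin{theorem}\label{thm:hedge}
Let Assumption~\ref{as:mom} hold and let $\tau\ge2$. The following bounds hold for every time step.
\begin{enumerate}
\item[(i)] Take $A=\tau^{2/(p-2)}$ and $B=A\tau^{1/p}$. For every grid control $a$ with $\sum_k\E|a_k|^p\Delta\le L$,
\[
\cL(\bar a)\le\cL(a)+C\,n\,\tau^{-1+6/(p-2)}.
\]
\item[(ii)] Suppose also that $\E\exp(|G|/L)\le L$ and $\E\big[|e\cdot\xi_1|^2\exp(|e\cdot\xi_1|/L)\big]\le L\Delta$ for all unit vectors $e$. Take $A=1$ and $B=4L\log\tau$. Then $|\bar a_k|\le1$, and for every grid control with $|a_k|\le1$,
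\[
\cL(\bar a)\le\cL(a)+C\,\frac{n\log^3\tau}{\tau}.
\]
\end{enumerate}
\end{theorem}

The condition on $a$ in (i) is a quantitative form of the admissibility condition of \citet{glz}. When all moments are finite, the exponent can be taken arbitrarily close to $-1$.

\begin{remark}
Suppose episodes are played in succession and each uses the earlier ones as its history. Summing the bounds over $I$ episodes gives cumulative regret $O(\sqrt{I\log I})$ from Corollary~\ref{cor:rates}(i), and $O(\log^4I)$ from Theorem~\ref{thm:hedge}(ii).
\end{remark}

\section{Effects of Jumps}\label{sec:jumps}

\subsection{Lower bounds for pure diffusions}

Knowing in advance that there are no jumps would improve none of the exponents $1/2$ and $1$ above.

\begin{theorem}\label{thm:lower}
Let $T=1$ and $\tau\ge d+n$, and let $\cA$ be the unit ball of $\R^n$. There are absolute constants $L$ and $c_0>0$ such that every learner satisfies the following.
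\begin{enumerate}
\item[(i)] If $K\ge2d$, its regret is at least $c_0\sqrt{(d+n)/\tau}$ in some model with $\gamma=0$ that satisfies Assumption~\ref{as:lip}.
\item[(ii)] Its regret is at least $c_0n/\tau$ in some model with $\gamma=0$ that satisfies Assumptions~\ref{as:lip} and~\ref{as:gap} and has $V^\Delta=V(0,x_0)$.
\item[(iii)] In the hedging problem with $x_0=0$ and $G=1$, there is a Black--Scholes market with identity covariance and drift $|\mu|\le1$ in which its risk exceeds that of the constant position $\mu$ by at least $c_0n/\tau$.
\end{enumerate}
\end{theorem}

By (i) and Corollary~\ref{cor:rates}(i), for $K\ge2d$ the minimax regret over all jump-diffusions in this class is within a factor $C\sqrt{\log\tau}$ of the minimax regret over its pure diffusions.

\subsection{Failure of the bootstrap}

In the \emph{bootstrapped problem}, each noise segment is drawn independently and uniformly from $\zeta_1,\dots,\zeta_M$. A \emph{bootstrap policy} measurably selects a maximizer in the Bellman equation of this problem at every time and state. It is the ideal outcome of training on resampled episodes at zero temperature, with no optimization or approximation error.

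\begin{theorem}\label{thm:boot}
Let $T=1$ and $d=n=6$. There is an absolute constant $L$ with the following property. For every integer $\tau\ge1$ there is a model with finite jump activity satisfying Assumption~\ref{as:lip} in which, for all sufficiently large $K$, every bootstrap policy has regret at least $1/3$.
\end{theorem}

In the example, the policy pays to be moved to a point at which a historical jump would be profitable if it happened again. In training it lands on such a point almost at once, because every move is itself a historical jump. Out of sample it almost never does, and it keeps paying. The example is not a financial model, and it makes no claim about the parametric algorithms of \citet{glz}. It shows that Corollary~\ref{cor:rates}(i) is false for the bootstrap.

\section{Conclusions}\label{sec:concl}

When actions can be replayed on a history with stationary independent increments, an unknown L\'evy measure does not change the exponents at which control and hedging problems can be learned. One algorithm attains these exponents whether or not the data contain jumps. Its analysis gives a statistical reason for training a stochastic policy and, in hedging, for executing its mean.

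The main open question is whether the same rates can be reached in time polynomial in $K$ and in the size of the state grid. Our bounds are in expectation and leave logarithmic gaps, and we have not determined the best exponent for a fixed number of moments. Hidden volatility factors and market impact that cannot be replayed lie outside the theory.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
The functions $\pi^j$, $\rho^j$ and $v^j$ depend on the history only through $\zeta_1,\dots,\zeta_j$.

\emph{Step 1: integrability.} We claim that $|\log\pi^j_k|$, $|\log\rho^j_k|$ and $|\log v^j_k|$, evaluated at $u=U_k$ and maximized over reachable states and actions, are integrable. Note that a positive value of $\rho^j_k$ is at most one, and is at least the product of a positive value of $\rho_0$ and $k$ values of $\pi^j$ at reachable states. This and the hypothesis give the claim for $j=0$. Suppose it holds for $j-1$. Given $\zeta_1,\dots,\zeta_{j-1}$, the path $U_k\zeta_j$ has the law of $U_{k+1}$, so the maximum of $|\log Q^j_k|$ is integrable. Since $Z^j_k$ is an average of values of $Q^j_k$, the claim follows in turn for $\pi^j$, $\rho^j$ and $v^j$. Thus all expectations below are finite.

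\emph{Step 2: a conservation law.} Let $S^j_k(u):=\sum_y\rho^j_k(y|u)v^j_k(y,u)$, so that $\Lambda_j=\E\log S^j_K(U_K)$. For $j\ge1$ and $k<K$, equations \eqref{eq:critic} and \eqref{eq:flow} give
\[
S^j_k(u)=\sum_{y,c}\rho^{j-1}_k(y|u)\,\pi^{j-1}_k(c|y,u)\,v^{j-1}_{k+1}\big(F_k(y,c,\zeta_j),u\zeta_j\big)=S^{j-1}_{k+1}(u\zeta_j).
\]
Put $i=j+k-K$. If $i\ge0$, iteration yields
\[
S^j_k(U_k)=S^i_K(U_k\zeta_j\zeta_{j-1}\cdots\zeta_{i+1}).
\]
The path on the right consists of $K$ independent segments and is independent of $\zeta_1,\dots,\zeta_i$. Hence $\E\log S^j_k(U_k)=\Lambda_i$. If $i<0$, the iteration ends at $S^0_{j+k}$ with $j+k<K$, and $S^0_{j+k}\le\sum_ym(y)\le1$. With the convention $\Lambda_i=0$ for $i<0$, we obtain
\begin{equation}\label{eq:mass}
\E\log S^j_k(U_k)\le\Lambda_{j+k-K},\qquad 0\le j\le M,\quad 0\le k<K .
\end{equation}

\emph{Step 3: temporal differences along the competitor.} Define
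\[
\psi^j_k(y,c,u):=\rho^j_k(y|u)\,v^j_k(y,u)\,\pi^j_k(c|y,u),\qquad \Phi_j:=\sum_{k=0}^{K-1}\E\log\psi^j_k(y_k,c_k,U_k).
\]
The updates imply $\psi^j_k=\rho^{j-1}_k\pi^{j-1}_kQ^j_k=\psi^{j-1}_kQ^j_k/v^{j-1}_k$. The segments $\zeta_j$ and $\xi_{k+1}$ have the same law, and each is independent of $(\zeta_1,\dots,\zeta_{j-1},U_k,y_k,c_k)$. Therefore
\[
\E\log Q^j_k(y_k,c_k,U_k)=\E\log v^{j-1}_{k+1}(y_{k+1},U_{k+1}).
\]
The sum over $k$ now telescopes:
\[
\Phi_j-\Phi_{j-1}=\E\log w(y_K,U_K)-\E\log v^{j-1}_0(y_0,U_0).
\]
Since $y_0\sim\rho_0$ is independent of the history, Jensen's inequality and \eqref{eq:mass} bound the last expectation by $\E\log S^{j-1}_0(U_0)\le\Lambda_{j-1-K}$. Summing over $j$ gives
\begin{equation}\label{eq:lowPhi}
\Phi_M-\Phi_0\ge M\,\E\log w(y_K,U_K)-\sum_{i=-K}^{M-K-1}\Lambda_i .
\end{equation}

\emph{Step 4: the endpoints.} We have $\psi^0_k=m/|\cC|$ and $\sum_{y,c}\psi^M_k(y,c,u)=S^M_k(u)$. Given $U_k$ and the history, $(y_k,c_k)$ has law $p_k(\cdot|U_k)$. Conditional Jensen and \eqref{eq:mass} give
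\[
\E\log\frac{\psi^M_k(y_k,c_k,U_k)}{p_k(y_k,c_k|U_k)}\le\E\log S^M_k(U_k)\le\Lambda_{M+k-K}.
\]
Thus $\Phi_M-\Phi_0\le\sum_{i=M-K}^{M-1}\Lambda_i+\sum_kH_k$. Together with \eqref{eq:lowPhi}, this yields
\[
M\,\E\log w(y_K,U_K)\le\sum_{i=0}^{M-1}\Lambda_i+\sum_{k=0}^{K-1}H_k .
\]
Divide by $M=\tau/\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:shadow}]
Include the auxiliary element in the filtration at time zero. On the $k$-th period, let $\bar X$ solve \eqref{eq:sde} from $P_k$ with action $a_k$. The pair $(P_k,a_k)$ is known at $t_k$ and takes countably many values, so the increment of $\bar X$ over the period is $D_k(P_k,a_k,\xi_{k+1})$ almost surely. Let $\widetilde X$ start from $x_0$ and have the same increments as $\bar X$ within each period. These processes are square integrable, by induction over the periods.

We have $\widetilde X_{t_k}=x_0+\sum_{i<k}D_i(P_i,a_i,\xi_{i+1})$. Each coordinate of $Y_k-\widetilde X_{t_k}$ is therefore a number in $[0,\eps)$ minus $k+1$ rounding errors in $[0,\iota)$. Its absolute value is at most $2\eps$. Each coordinate of $P_k-Y_k$ is also at most $2\eps$ in absolute value. Hence $|\bar X_t-\widetilde X_t|\le4\sqrt d\,\eps$ at all times.

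The process $\widetilde X$ satisfies \eqref{eq:sde} with the coefficients evaluated at $(\bar X,a)$. Subtract the equation for $X^{a'}$. The It\^o isometry and Assumption~\ref{as:lip} give
\[
\E|\widetilde X_t-X^{a'}_t|^2\le C\int_0^t\Big(\E|\widetilde X_s-X^{a'}_s|^2+(d+n)\eps^2\Big)ds .
\]
Gronwall's inequality and $|Y_k-\widetilde X_{t_k}|\le2\sqrt d\,\eps$ finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Write $\Psi=\Psi(1/(2\eta))$, $\delta=\sqrt{d+n}\,\eps$ and $\bar\Lambda=M^{-1}\sum_{j<M}\Lambda_j$. Note that $\delta\le C\min(1,\kappa)$. The function $\log w$ is bounded. Each reachable state comes from one of finitely many deterministic choices of $(\Gamma,c_0,\dots,c_{k-1})$, and each such choice gives a square integrable $Y_k$ by Lemma~\ref{lem:shadow}. So Theorem~\ref{thm:oracle} applies.

\emph{The competitor.} Fix a grid control $a'$, and take $\Gamma$ independent of it and of the market path. Let $a_k$ be the point of $\cA_\eps$ in the cube containing $a'_k$, and put
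\[
e_k=\lfloor Y_k/\eps\rfloor-\lfloor(Y_k-\Gamma)/\eps\rfloor .
\]
Then $e_k\in\{0,1\}^d$ because $\Gamma\in[0,\eps)^d$, and $P_k=\eps\lfloor(Y_k-\Gamma)/\eps\rfloor$. By \eqref{eq:shadow} and induction, $Y_k-\Gamma$ is a function of $(U_k,a'_0,\dots,a'_{k-1})$. Since $\Gamma$ is independent of these variables and uniform on $K^d$ points, $p_k\le K^{-d}$. This cancels the factor $K^{-d}$ in \eqref{eq:wm}:
\begin{equation}\label{eq:Hk}
H_k\le\log|\cC|+\sum_{i=1}^d\E\log\big(3(2+|Y_{k,i}|/\eps)^2\big).
\end{equation}
Lemma~\ref{lem:shadow} gives $\E|Y_k|\le C$, and $|\cC|\le2^d(2\tau+2)^n$. By Jensen's inequality, $H_k\le C(d+n)\log\tau$. Since $\chi$ is $1$-Lipschitz, the lemma also gives $\E\chi(h(Y_K,U_K))\ge\E R^{a'}-\Psi-C\delta$. Apply Theorem~\ref{thm:oracle} and take the supremum over $a'$ to get
\begin{equation}\label{eq:Llow}
\bar\Lambda\ge\eta\,(V^\Delta-\Psi-C\delta)-C\kappa .
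\end{equation}

\emph{The learner.} Now let $Y$ be the learner's shadow state. Put
\[
R'=h(Y_K,U_K),\qquad R^\circ=\E[\widehat R\,|\,U_K],\qquad \Xi=\chi(R')-\chi(R^\circ).
\]
The learner is itself a grid control, so Lemma~\ref{lem:shadow} gives $\E(R'-\widehat R)^2\le C\delta^2$. Given $J$, $U_K$ and the history, $Y_K$ has law $\rho^J_K(\cdot|U_K)$. We have $|\eta\Xi|\le1$. Using $\log x\le x-1$, and $e^x\le1+x+x^2$ for $|x|\le1$, we find
\[
\bar\Lambda-\eta\,\E\chi(R^\circ)=\E\log\E\big[e^{\eta\Xi}\,\big|\,J,U_K,\zeta_1,\dots,\zeta_M\big]\le\eta\,\E\Xi+\eta^2\E\Xi^2 .
\]
Moreover, $\E\Xi^2\le2\E\Var(\widehat R\,|\,U_K)+C\delta^2$ and $\E\chi(R')\le\E\widehat R+\Psi+C\delta$. Hence
\[
\bar\Lambda\le\eta\,(\E\widehat R+\Psi+C\delta)+2\eta^2\,\E\Var(\widehat R\,|\,U_K)+C\eta^2\delta^2 .
\]
Compare with \eqref{eq:Llow} and divide by $\eta$. The terms in $\delta$ are at most $C\kappa/\eta$.
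\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rates}]
(i) Since $\E(R^a)^2\le C$, the regret and the variance in \eqref{eq:general} are at most $C$, and $\Psi(B)\le C/B$. This settles the case $\kappa>1$. For $\kappa\le1$, substitute $\eta=\sqrt\kappa$ in \eqref{eq:general}.

(ii) Apply It\^o's formula to $V(t,X^a_t)$ on $[0,t']$ with $t'<T$. The stochastic integrals are martingales because $\partial_xV$ is bounded. Let $t'\uparrow T$, using the linear growth of $V$ and monotone convergence for $q\le0$. For every control this gives
\[
V(0,x_0)-\E R^a=-\E\int_0^Tq(t,X^a_t,a_t)\,dt\ge\frac1L\,\E\int_0^T|a_t-a^*(t,X^a_t)|^2dt .
\]
Under the feedback $a^*$, equation \eqref{eq:sde} has Lipschitz coefficients. Its solution $X^*$ and its reward $R^*$ are thus functions of $U_K$. We have
\[
|a_t-a^*(t,X^*_t)|\le|a_t-a^*(t,X^a_t)|+L|X^a_t-X^*_t| .
\]
The It\^o isometry and Gronwall's inequality then give, for some $C_0=C_0(L,T)\ge1$,
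\[
\E(R^a-R^*)^2\le C\,\E\int_0^T|a_t-a^*(t,X^a_t)|^2dt\le C_0\big(V(0,x_0)-\E R^a\big).
\]
Put $\mathcal E=V(0,x_0)-\E\widehat R$. Then $\E\Var(\widehat R\,|\,U_K)\le\E(\widehat R-R^*)^2\le C_0\mathcal E$. The exponential moment bound gives $\Psi(B)\le L^2e^{-B/L}$. With $1/\eta=\max(4C_0,2L\log\tau)$, inequality \eqref{eq:general} becomes
\[
\mathcal E\le V(0,x_0)-V^\Delta+C\kappa\log\tau+\mathcal E/2+2L^2/\tau ,
\]
which proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hedge}]
We use the Burkholder--Rosenthal inequality \citep[Theorem 21.1]{burk}: for martingale differences $d_k$ and $s\ge2$,
\[
\E\Big|\sum_kd_k\Big|^s\le C_s\,\E\Big(\sum_k\E[d_k^2|\mathcal F_{k-1}]\Big)^{s/2}+C_s\sum_k\E|d_k|^s .
\]
Apply it to $a_k\cdot(\xi_{k+1}-\E\xi_{k+1})$ and bound the drift by Assumption~\ref{as:mom}. Jensen's inequality gives
\begin{equation}\label{eq:ros}
\max_k\E|X^a_k-x_0|^s\le C\sum_k\E|a_k|^s\Delta,\qquad s\in\{2,p\}.
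\end{equation}
Also, under the same positions, the shadow wealth \eqref{eq:hedgesys} and the true wealth differ by at most $2\eps$.

\emph{Step 1: the competitor.} Let $a'$ be a grid control with $|a'_k|\le A$. Round it to the nearest point of $\cC$ and take $\Gamma$ independent of it and of the market path. Then $(U_k,Y_k-\Gamma)$ is independent of $\Gamma$, so \eqref{eq:Hk} holds with $d=1$. By \eqref{eq:ros}, we have $H_k\le Cn\log(A\tau)$ and $\E(Y_K-G)^2\le\cL(a')+CA\eps$. The integrability hypothesis of Theorem~\ref{thm:oracle} holds as in the proof of Theorem~\ref{thm:general}. Since $B\ge A\ge1$, we obtain
\begin{equation}\label{eq:h1}
-2B^2\bar\Lambda\le\cL(a')+CB^2\,\frac{n\log(A\tau)}{\tau}.
\end{equation}

\emph{Step 2: the mean position.} Let $Y$ now be the shadow wealth under $\pi^J$, let $\Xi=Y_K-G$, and let $\cG$ be generated by $U_K$ and the history. The random position at step $k$ has conditional mean $\bar a_k$ given $\cG$, because it does not depend on later returns. Wealth is linear in the positions, so
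\begin{equation}\label{eq:h2}
\big|X^{\bar a}_K-G-\E[\Xi|\cG]\big|\le2\eps .
\end{equation}
Let $\Xi'$ be the projection of $\Xi$ onto $[-B,B]$. The function $x\mapsto\exp(-x^2/(2B^2))$ is concave on this interval. Two uses of Jensen's inequality give
\[
\bar\Lambda\le\E\log\E[w(Y_K,U_K)|\cG]\le-\frac1{2B^2}\,\E\big(\E[\Xi'|\cG]\big)^2 .
\]
With $\omega=(|\Xi|-B)^+$, we have $|\Xi-\Xi'|=\omega$ and $2B\omega+\omega^2=(\Xi^2-B^2)^+$. Hence
\[
\big(\E[\Xi|\cG]\big)^2\le\big(\E[\Xi'|\cG]\big)^2+\E\big[(\Xi^2-B^2)^+\big|\cG\big].
\]
Combine these two bounds with \eqref{eq:h1}, \eqref{eq:h2} and $\E\Xi^2\le CA^2$. The result is
\begin{equation}\label{eq:h3}
\cL(\bar a)\le\cL(a')+CB^2\,\frac{n\log(A\tau)}{\tau}+\E(\Xi^2-B^2)^+ .
\end{equation}

\emph{Step 3: proof of (i).} By \eqref{eq:ros}, $\E|\Xi|^p\le CA^p$. The last term in \eqref{eq:h3} is thus at most $CA^pB^{2-p}=CB^2/\tau$. Take $a'_k=a_k\mathbf 1\{|a_k|\le A\}$. Then $\sum_k\E|a_k-a'_k|^2\Delta\le LA^{2-p}=L/\tau^2$. By \eqref{eq:ros}, $\cL(a)\le C$ and $\cL(a')\le\cL(a)+C/\tau$. Finally,
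\[
B^2\log(A\tau)\le C\tau^{4/(p-2)+2/p}\log\tau\le C\tau^{6/(p-2)} .
\]

\emph{Step 4: proof of (ii).} Since $e^x\le1+x+x^2e^{|x|}/2$, we have $\E\exp(\pm a\cdot\xi_1/L)\le e^{2\Delta}$ whenever $|a|\le1$. Iterated conditioning gives $\E\exp(|Y_K|/L)\le C$. By Cauchy--Schwarz, $\E\exp(|\Xi|/(2L))\le C$. The last term in \eqref{eq:h3} is therefore at most $Ce^{-B/(4L)}=C/\tau$. Take $a'=a$. The bound $|\bar a_k|\le1$ follows from convexity of the ball.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $s=\tau+1$ and $\delta=1/(4\sqrt s)$. Let $\mu$ have at most $d+n$ independent coordinates, each uniform on $\{\pm\delta\}$. Then $|\mu|$ is deterministic and at most $1/4$. Let $O_t=\mu t+W^0_t$, where $W^0$ is a standard Brownian motion, run over the history and the live episode.

In each model below, every replay is a function of $O$ and of noise independent of $(\mu,O)$. Condition on all these observations up to time $s$ and on the learner's randomization. The posterior mean is $\hat\mu_i=\delta\tanh(\delta O^i_s)$, and
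\begin{equation}\label{eq:post}
\E\hat\mu_i^2\le\delta^4(s+\delta^2s^2)\le\delta^2/15 .
\end{equation}
The learner's actions are measurable with respect to this information. It suffices to bound the regret averaged over $\mu$. All states start from zero, and unused coordinates stay there. The stated assumptions hold with an absolute $L$ in each case.

(i) First take $dX_t=a_t\cdot dO_t$, $r=0$ and $h(x)=x$. The optimal value is $|\mu|=\delta\sqrt n$. The learner earns $\E\int_0^1a_t\cdot\hat\mu\,dt\le|\mu|/\sqrt{15}$. Its regret is at least $\delta\sqrt n/2$.

If $d\ge2$, put $d'=d-1$ and consider also a state $(x,y)\in\R^{d'}\times\R$. Let $I_1,\dots,I_{d'}$ be consecutive intervals starting at zero, each of $\lfloor K/(2d')\rfloor$ periods. Their common length $\ell$ lies in $[1/(4d'),1/(2d')]$. On $I_i$, only $x_i$ moves, by $dx_i=a^1_t\,dW^1_t$. Here $W^1$ is an independent scalar Brownian motion and $a^1$ is the first coordinate of the action. During the remaining time $\ell'\ge1/2$, only $y$ moves, by $dy=\sum_i|x_i|\,dO^i$. Let $r=0$ and $h=y$.

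A controller who knows $\mu$ can take $a^1=\mathbf 1\{\mu_i>0\}$ on $I_i$. On average over $\mu$, this earns $\ell'd'\delta\sqrt{\ell/(2\pi)}$. For the learner, the final value of $x_i$ satisfies $\E x_i^2\le\ell$. By \eqref{eq:post}, it earns
\[
\ell'\sum_i\E\big[|x_i|\hat\mu_i\big]\le\ell'd'\delta\sqrt{\ell/15}.
\]
The difference is at least $\delta\sqrt{d'}/30$. The larger of the two lower bounds gives (i).

(ii) Take $dX_t=a_t\cdot dO_t$, $r=-|a|^2/2$ and $h(x)=x$. Then $V=x+|\mu|^2(1-t)/2$, $a^*=\mu$ and $q=-|a-\mu|^2/2$. The regret is
\[
\frac12\,\E\int_0^1|a_t-\mu|^2dt\ge\frac12\,\E|\hat\mu-\mu|^2\ge\frac7{15}\,n\delta^2 .
\]

(iii) Let the returns be the increments of $O$, and put $\alpha^2=\sum_k\E|a_k|^2\Delta$ for the learner. By \eqref{eq:post}, $\E X_K\le\alpha|\mu|/\sqrt{15}$. Separating the martingale part from the drift gives $(\E X_K^2)^{1/2}\ge(1-|\mu|)\alpha\ge3\alpha/4$. Hence
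\[
\E(X_K-1)^2\ge1-\frac{2\alpha|\mu|}{\sqrt{15}}+\frac9{16}\alpha^2\ge1-\frac{16}{135}|\mu|^2 .
\]
The constant position $\mu$ has risk $1-|\mu|^2+|\mu|^4\le1-\frac{15}{16}|\mu|^2$. The difference is at least $\frac45n\delta^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:boot}]
\emph{Step 1: the model.} Let $\lambda$ be large, and put $\varrho=\lambda^{-1/2}$ and $\delta=\lambda^{-9/20}$. Jumps arrive at rate $\lambda$, with marks $(s,z)$ uniform on $\{\pm1\}\times[0,1)^5$. The state is $(x,y)\in\R^5\times\R$ and starts from zero. The action is $(\alpha,\beta)\in\{0,1\}\times[0,1]^5$. Write $\langle\cdot\rangle$ for the sup-norm distance to $\mathbb Z^5$, and put
\[
g(x,z)=\varrho\,\big(\delta-\langle x/\varrho-z\rangle\big)^+ .
\]
The state changes only at jumps, by
\[
x\mapsto x+\alpha\varrho s(z+\beta),\qquad y\mapsto y+(1-\alpha)g(x,z).
\]
Let $r=-\alpha$ and $h=y$. We call $\alpha=1$ \emph{moving} and $\alpha=0$ \emph{holding}.

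The jumps of $x$ have mean zero, and $\lambda\varrho^2=1$. The function $g$ is bounded by one and $1$-Lipschitz in $x$. For each $x$ it vanishes outside a set of marks of $\nu$-measure $\lambda(2\delta)^5\le1$. Its integral $b_0=\int g\,d\nu\in[0,1]$ does not depend on $x$. So the model has the form \eqref{eq:sde} and satisfies Assumption~\ref{as:lip} with an absolute $L$. Every control satisfies $\E R^a=b_0-(1+b_0)\E\int_0^1\alpha_t\,dt$. Its regret is therefore at least $\E\int_0^1\alpha_t\,dt$.

\emph{Step 2: the bootstrapped value is positive.} Let $K\ge\lambda$. The bootstrapped value function has the form $y+v_k(x)$. By backward induction, $v_k$ is continuous and the Bellman maxima are attained. Let $\mathcal H$ be the set of $x$ with $g(x,z)>0$ for some historical mark $z$. In the bootstrapped problem, holding leaves $x$ unchanged. Its expected gain is positive on $\mathcal H$ and zero elsewhere.

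Call a historical segment \emph{good} if it contains exactly one jump and that jump has $s=1$. The number of good segments is binomial with mean $\frac12\lambda\tau e^{-\lambda\Delta}\ge\lambda\tau/(2e)$. By Chebyshev's inequality, it exceeds $\lambda\tau/10$ with probability tending to one as $\lambda\to\infty$, uniformly in $K\ge\lambda$. We work on this event in Steps 2 and 3.

Consider the following strategy for the bootstrapped problem. In each period choose $\beta$ with $x/\varrho+\beta\in\mathbb Z^5$ and move, until a good segment is drawn. Then hold. The expected time spent moving is at most $10/\lambda$. Afterwards $x/\varrho$ equals a historical mark modulo $\mathbb Z^5$. Holding then earns in expectation at least $\varrho\delta/M$ per period, or $\varrho\delta/\tau$ per unit time. For all $x$ and all $k\le K/2$, it follows that
\[
v_k(x)\ge\frac{\lambda^{-19/20}}{\tau}\Big(\frac12-\frac{10}\lambda\Big)-\frac{10}\lambda>0
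\]
once $\lambda$ is large enough in terms of $\tau$.

\emph{Step 3: every bootstrap policy moves outside $\mathcal H$.} Let $k+1\le K/2$ and take a strategy attaining $v_{k+1}(x)>0$. With positive probability it holds at a point of $\mathcal H$, since nothing else earns a reward. The problem is time-homogeneous, so this strategy can be started one period earlier. Spend the spare period holding at the first time the strategy holds in $\mathcal H$, or at the end if it never does. Holding does not change $x$, so the other expected rewards are unaffected and the total strictly increases. Thus $v_k(x)>v_{k+1}(x)$. For $x\notin\mathcal H$, holding at step $k$ has value exactly $v_{k+1}(x)$, so every maximizer moves.

\emph{Step 4: the live state avoids $\mathcal H$.} The set $\mathcal H/\varrho$ is periodic. Its expected volume per unit cell is at most $\lambda\tau(2\delta)^5$, and the same number bounds the probability that $0\in\mathcal H$. A live jump that occurs while moving sends $x/\varrho$ to a uniform point modulo $\mathbb Z^5$, given the history and the past. The expected number of live jumps is $\lambda$. Hence the probability that the live state ever visits $\mathcal H$ is at most
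\[
(1+\lambda)\lambda\tau(2\delta)^5\le64\,\tau\lambda^{-1/4}.
\]
With probability tending to one as $\lambda\to\infty$, uniformly in $K\ge\lambda$, the policy therefore moves throughout the first $\lfloor K/2\rfloor$ periods. For large $\lambda$, its regret is at least $1/3$.
\end{proof}

\end{document}
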